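# An infinite family of nonexpansive operators in unknown order: randomness is necessary and sufficient for coordinate-free methods that store boundedly many vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the strongly monotone variational inequality of Zhang and He over the common fixed points of countably many nonexpansive operators in a real Hilbert space. The operators arrive one at a time, without their indices, and we only know that each returns infinitely often. We study methods that use linear combinations, inner products and operator evaluations, in exact arithmetic and with no limit on stored scalars. We give such a method with six stored vectors and one real parameter. For each problem and all but countably many values of the parameter, it converges strongly to the solution in every such order. A random parameter therefore succeeds almost surely. We then prove that, in infinite dimensions, no deterministic method of this kind with boundedly many stored vectors solves all problems. This holds even for weak convergence to the minimum-norm point of an intersection of half-spaces that contain a common ball. The convergence theorem is applied to the split common fixed point problem.

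**Keywords:** infinite family of nonexpansive operators; unrestricted order; strong convergence; bounded memory; randomization; split common fixed point problem

## 1 Introduction

Let $H$ be a real Hilbert space and let $T_1,T_2,\dots$ be nonexpansive operators on $H$ with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Given a strongly monotone Lipschitzian operator $F$ and a Lipschitzian operator $V$, we seek $\tilde x\in\Omega$ with

$$\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0,\quad\forall z\in\Omega. \tag{1.1}$$

For $F=I$ and $V=0$, the solution is the minimum-norm point $P_\Omega0$.

For a single operator $T$, the methods of Moudafi [1], Yamada [2] and Marino and Xu [3] were unified by Tian [4] in the iteration

$$x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Tx_n.$$

Infinite families are often reduced to this case by $W$-mappings [5]. In 2013, Zhang and He [6] replaced these by a growing average:

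$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ix_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n.\end{cases} \tag{1.2}$$

Their convergence theorem needs no relation between the operators, and the sum can be accumulated in one vector. However, the algorithm must be able to call each $T_i$ by its index. Methods that simply use the current operator come with compatibility conditions on the sequence, such as those of Aoyama, Kimura, Takahashi and Toyoda [7] or of Bauschke and Combettes [8].

Can both the indices and the compatibility conditions be dropped? Suppose that at step $n$ we receive a black box $S_n=T_{i(n)}$, that $i(n)$ is hidden, and that every index occurs infinitely often. This is the unrestricted order of Amemiya and Ando [9]. In such an order, even products of three orthogonal projections can diverge in norm [10].

The known remedies solve less or store more. If $\Omega$ has interior points, Kolobov, Reich and Zalas [11] reach some point of $\Omega$ in finitely many steps, but do not select a solution of (1.1). Hundal and Deutsch [12] extended Dykstra's algorithm to infinitely many sets and to non-cyclic orders, using the indices and one correction vector per set. The shrinking projection method [13] needs no indices, but stores a new half-space at every step.

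We answer the question for *coordinate-free* methods (Definition 2.1). This class contains the Halpern, viscosity, hybrid steepest descent, inertial and Haugazeau iterations, with any parameter rules based on norms and inner products.

1. Six stored vectors and one generic real parameter give strong convergence to $\tilde x$ in every unrestricted order (Theorem 3.3). With coin tosses, one evaluation of $S_n$ per step is enough.
2. In infinite dimensions, every deterministic method with boundedly many stored vectors fails on some family of half-space projections, even for weak convergence (Theorem 3.7).
3. Deterministic convergence is restored if the number of stored vectors may tend to infinity, however slowly (Corollary 3.4).

Our algorithm keeps the triangular structure of (1.2). In round $k$ it recomputes its own past from the incoming operators, and then makes the step

$$x_{k+1}=\Phi_k(x_k,v_k),\qquad \Phi_k(x,v):=\alpha_k\gamma Vx+(I-\mu\alpha_kF)\Big(\frac{x+v}{2}\Big), \tag{1.3}$$

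where $v_k$ is the value at $x_k$ of a suitable operator. It uses exact equality tests and keeps $O(k)$ scalars in round $k$. We claim no rate and no stability under rounding. The impossibility theorem grants the same exact arithmetic and unlimited scalars.

Several ingredients are borrowed. Old values are recognized by polynomial fingerprints, a standard device in randomized computation; compare [14]. Choosing a most violated operator is the classical remotest-set control, and the subsequence argument in Lemma 3.1 is of the kind used by Maingé [15]. The tracks in Section 3 resemble the plays of the point-line game of Malý and Zelený [16] and of Deville and Matheron [17].

## 2 Preliminaries

Throughout, $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $V$ is $L$-Lipschitzian. We assume

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad \tau=\mu\Big(\eta-\frac{\mu\kappa^2}{2}\Big),\qquad 0<\gamma<\frac{\tau}{L},$$

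and that $\alpha_k\in(0,1]$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Put $G=\mu F-\gamma V$. The metric projection onto a closed convex set $C$ is denoted by $P_C$.

A sequence is *recurrent* if each of its terms occurs infinitely often. A *recurrent order* of $\{T_i\}$ is a sequence $S_n=T_{i(n)}$ in which every index occurs infinitely often.

**Definition 2.1** A *deterministic coordinate-free method with memory $M$* starts with at most $M$ given vectors. In step $n$ it performs finitely many operations of the following kinds on vectors that it holds:

- forming a linear combination;
- computing an inner product;
- evaluating $S_n$, $F$ or $V$.

It then keeps at most $M$ vectors, one of which is its output $z_n$. Every choice, including every coefficient, may be an arbitrary function of $n$ and of all inner products computed since the start.

**Lemma 2.2** (see [2, 6]) *For $\alpha\in(0,1]$, the operator $I-\mu\alpha F$ is $(1-\alpha\tau)$-Lipschitzian. The operator $G$ is Lipschitzian and strongly monotone with constant $\sigma=\mu\eta-\gamma L>0$. Every nonempty closed convex set $D$ contains exactly one point $x^*$ with $\langle Gx^*,z-x^*\rangle\ge0$ for all $z\in D$.*

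**Lemma 2.3** [18] *Let $e_k\ge0$ and $e_{k+1}\le(1-\lambda_k)e_k+\lambda_kb_k$, where $\lambda_k\in(0,1)$, $\sum_k\lambda_k=\infty$ and $\limsup_k b_k\le0$. Then $e_k\to0$.*

**Lemma 2.4** [19] *Let $A$ and $B$ be nonempty convex subsets of Euclidean spaces, with $A$ compact. If $f:A\times B\to\mathbb R$ is affine in each variable, then $\sup_A\inf_Bf=\inf_B\sup_Af$.*

For a finite-dimensional subspace $X$ and a unit vector $\omega$, put

$$\Sigma(X,\omega)=\{y:\|y\|=1,\ P_Xy=P_X\omega\}.$$

This is a sphere of radius $\operatorname{dist}(\omega,X)$.

**Lemma 2.5**

(i) *If $X$ and $X'$ have the same finite positive dimension, then $\|P_X-P_{X'}\|=\max\{\operatorname{dist}(u,X):u\in X',\ \|u\|=1\}$.*

(ii) *If $\operatorname{dist}(\omega,X)\ge\rho>0$, then every unit vector $y$ is within $3\|P_X(y-\omega)\|/\rho$ of a point of $\Sigma(X,\omega)$.*

*Proof* Both sides in (i) equal the sine of the largest principal angle. For (ii), put $d=\|P_X(y-\omega)\|$. The squared norms of $P_{X^\perp}y$ and $P_{X^\perp}\omega$ differ by at most $2d$, so their norms differ by at most $2d/\rho$. Replace $P_Xy$ by $P_X\omega$ and rescale $P_{X^\perp}y$, using any direction in $X^\perp$ if it vanishes. □

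## 3 Main results

We begin with a convergence criterion that involves only the computed points.

**Lemma 3.1** *Let $x_{k+1}=\Phi_k(x_k,v_k)$, and suppose that*

$$D=\{z:\|z-v_k\|\le\|z-x_k\|\text{ for all }k\}$$

*is nonempty. Assume that*

$$\|x_k-v_j\|-\|x_k-x_j\|\le\|x_k-v_k\|\quad\text{whenever }j<k. \tag{3.1}$$

*Then $\{x_k\}$ and $\{v_k\}$ converge strongly to the point $x^*\in D$ of Lemma 2.2.*

*Proof* The functions $z\mapsto\|z-v_j\|^2-\|z-x_j\|^2$ are continuous and affine, so $D$ is closed and convex. Put $y_k=(x_k+v_k)/2$, $r_k=\|x_k-v_k\|$ and $e_k=\|x_k-x^*\|^2$. Since $x^*\in D$,

$$\|y_k-x^*\|^2\le e_k-\tfrac14r_k^2. \tag{3.2}$$

By Lemma 2.2,

$$\|x_{k+1}-x^*\|\le\big(1-\alpha_k(\tau-\gamma L)\big)\|x_k-x^*\|+\alpha_k\|Gx^*\|.$$

Hence $\{x_k\}$, $\{y_k\}$ and $\{v_k\}$ are bounded.

Write $x_{k+1}=y_k+\alpha_kg_k$, where $g_k=-Gx_k+\mu(Fx_k-Fy_k)$ is bounded. For some constant $c$,

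$$\langle g_k,y_k-x^*\rangle\le-\sigma e_k-\langle Gx^*,x_k-x^*\rangle+cr_k.$$

Using (3.2) and $2c\alpha_kr_k\le r_k^2/8+8c^2\alpha_k^2$, we obtain a constant $c'$ such that

$$e_{k+1}\le(1-2\sigma\alpha_k)e_k+\alpha_kb_k,\qquad b_k=-2\langle Gx^*,x_k-x^*\rangle+c'\alpha_k-\frac{r_k^2}{8\alpha_k}.$$

Suppose that $b_k\ge b>0$ along a subsequence. Then $r_k\to0$ along it, and we may assume that $x_k\rightharpoonup w$ along it. For fixed $j<k$, (3.1) gives

$$\|x_k-v_j\|^2-\|x_k-x_j\|^2\le r_k\big(\|x_k-v_j\|+\|x_k-x_j\|\big).$$

The left side is affine in $x_k$, so $w\in D$. Then $b\le-2\langle Gx^*,w-x^*\rangle\le0$, a contradiction.

Thus $\limsup b_k\le0$, and $e_k\to0$ by Lemma 2.3. Finally, $\|v_k-x^*\|\le\|x_k-x^*\|$. □

To enforce (3.1) we need the old pairs $(x_j,v_j)$. The next algorithm recovers them from the incoming operators.

**Algorithm 3.2** Fix $x_1\in H$ and $\xi\in\mathbb R$. Round $k$ starts from $x_k$, selects $v_k$, and ends with (1.3). Define the *keys*

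$$s_k=\sum_{j=1}^k\xi^jv_j,\qquad s_0=s_{-1}=0.$$

The *tag* of a vector $w$ for a key $s$ is the pair $(\|w\|,\langle w,s\rangle)$.

At the start of round $k$, we have on record the tags of $v_1,\dots,v_{k-2}$ for $s_{k-2}$ and, if $k\ge2$, the tag of $v_{k-1}$ for $s_{k-1}$. Set $j=1$, $u=x_1$ and $\ell=0$, and leave $v$ undefined. Each step $n$ of the round performs one or both of the following tasks.

**(A) Search.** Compute $S_nx_k$. Store it as $v$ if $v$ is undefined or if $\|x_k-S_nx_k\|>\|x_k-v\|$.

**(B) Replay.** If $j<k$, compute $w=S_nu$ and compare its tag with the recorded tag of $v_j$, using the same key. If they agree, replace that record by the tag of $w$ for $s_{k-1}$ and set, in this order,

$$\ell\leftarrow\max\{\ell,\ \|x_k-w\|-\|x_k-u\|\},\qquad u\leftarrow\Phi_j(u,w),\qquad j\leftarrow j+1.$$

The round ends with the first step after which $j=k$, $v$ is defined and $\|x_k-v\|\ge\ell$. Then put $v_k=v$, compute $x_{k+1}$ and $s_k$, and record the tag of $v_k$ for $s_k$. The output of every step is the latest $x_k$.

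Between steps, only the six vectors $x_1,x_k,u,v,s_{k-2},s_{k-1}$ are kept.

**Theorem 3.3** *Let $\{T_i\}$ be a countable family of nonexpansive operators on $H$ with $\Omega\ne\emptyset$. Fix $x_1$ and the data of Section 2. There is a countable set $\Xi\subset\mathbb R$, independent of the order, such that the following hold for every $\xi\notin\Xi$ and every recurrent order.*

(i) *If both tasks are performed at each step, the outputs of Algorithm 3.2 converge strongly to the solution $\tilde x$ of (1.1).*

(ii) *If the order is fixed in advance and independent fair coins select one task at each step, the outputs converge strongly to $\tilde x$ almost surely.*

*In particular, it suffices to draw $\xi$ once from an atomless distribution, independently of the problem.*

*Proof* In case (i), and almost surely in case (ii), every $T_i$ is offered infinitely often to each task. This is all that we use about the order.

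Step 1: *The exceptional set.* Let $\mathcal Z$ be the smallest set that contains $x_1$ and is closed under all the maps $T_i$ and $\Phi_k$. It is countable. Let $\Xi$ consist of the real roots of all nonzero polynomials of the form

$$t\mapsto\sum_{l=1}^m\langle w-w',w_l\rangle t^l,\qquad m\ge1,\quad w,w',w_1,\dots,w_m\in\mathcal Z.$$

This set is countable and does not depend on the order.

Step 2: *The replay is correct.* Let $\xi\notin\Xi$. All vectors $x_k,v_k,u,w$ in the algorithm belong to $\mathcal Z$. Suppose that $w$ and $v_j$ have the same tag for a key $s_m$ with $m\ge j$. Then $\xi$ is a root of $\sum_{l\le m}\langle w-v_j,v_l\rangle t^l$, so this polynomial is zero. In particular, $\langle w-v_j,v_j\rangle=0$. Since $\|w\|=\|v_j\|$, it follows that $w=v_j$.

By induction, all records are correct, $u=x_j$ throughout, and task (B) advances exactly when $S_nx_j=v_j$.

Step 3: *Every round ends.* For $j<k$, let $T^{(j)}$ be the operator that produced $v_j$, so that $T^{(j)}x_j=v_j$. Each of these returns in task (B). Hence the counter reaches $k$, and then

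$$\ell=\max\big(\{0\}\cup\{\|x_k-v_j\|-\|x_k-x_j\|:j<k\}\big).$$

By nonexpansiveness,

$$\|x_k-v_j\|-\|x_k-x_j\|\le\|x_k-T^{(j)}x_k\|.$$

Each $T^{(j)}$ also returns in task (A). So eventually $\|x_k-v\|\ge\ell$. The round ends, and (3.1) holds.

Step 4: *The limit is $\tilde x$.* Since $v_k=T^{(k)}x_k$, the set $D$ of Lemma 3.1 contains $\Omega$. Thus $x_k\to x^*$ and $\|x_k-v_k\|\to0$. Each $T_i$ is used in task (A) in infinitely many rounds $k$, and in these rounds

$$\|x_k-T_ix_k\|\le\|x_k-v_k\|.$$

Hence $x^*\in\Omega$. It solves the variational inequality on $D\supset\Omega$, so $x^*=\tilde x$. □

**Corollary 3.4** *Let $M_n\ge2$ be nondecreasing with $M_n\to\infty$. There is a deterministic coordinate-free method that evaluates $S_n$ once per step, keeps at most $M_n$ vectors after step $n$, and converges strongly to $\tilde x$ for every family as in Theorem 3.3 and every recurrent order.*

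*Proof* Store all pairs $(x_j,v_j)$, compute $\ell$ from them, and perform only task (A). Round $k$ needs $2k$ vectors. Allow it to end at step $n$ only if also $M_n\ge2k+2$. Steps 3 and 4 above apply. □

We turn to the impossibility theorem. For the rest of this section, $H$ is infinite-dimensional. The idea is that a method cannot notice a rotation of its input that fixes its stored vectors. We show that such rotations can move the output back and forth while every old constraint is presented again.

Let $W_n,\dots,W_m$ be finite-dimensional subspaces.

- A *track* is a sequence $c_n,\dots,c_{m+1}$ in the closed unit ball with $c_{k+1}-c_k\perp W_k$.
- A *rotation sequence* consists of orthogonal operators $R_n,\dots,R_{m+1}$ with $R_{k+1}=R_k$ on $W_k$.

For a rotation sequence and $\|y\|\le1$, the vectors $R_k^{-1}y$ form a track. Conversely, given $R_n$ and a track of unit vectors, there is a rotation sequence with $R_kc_k=R_nc_n$. Indeed, take $R_{k+1}=R_kO_k$, where $O_k$ is the reflection in $(c_{k+1}-c_k)^\perp$, or the identity if $c_{k+1}=c_k$.

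Any track has a *lift* to a track of unit vectors,

$$\hat c_k=c_k+\sqrt{1-\|c_k\|^2}\,w,$$

where $w$ is a unit vector orthogonal to all $c_k$ and all $W_k$.

For $r\ge1$, define

$$\operatorname{var}_r[n,m]=\min\Big\{\sum_{k=n}^{m-1}\|Y_{k+1}-Y_k\|:\ Y_k:\mathbb R^r\to W_k\text{ linear isometries},\ n\le k\le m\Big\},$$

with value $\infty$ if some $W_k$ has dimension less than $r$. By restriction, $\operatorname{var}_r$ is superadditive over non-overlapping intervals.

Let $0<\theta\le1$. An $r$-dimensional subspace $X$ is *$\theta$-frozen* on $[n,m]$ if there are linear isometries $Y:\mathbb R^r\to X$ and $Y_k:\mathbb R^r\to W_k$ with

$$\max_k\|Y_k-Y\|\le\theta,\qquad\sum_k\|Y_{k+1}-Y_k\|\le\theta.$$

If also $\operatorname{var}_{r+1}[n,m]>9/\theta$, we call $[n,m]$ a *$\theta$-block* for $X$. Both notions are unchanged when the order of the subspaces is reversed.

**Lemma 3.5**

(i) *If $X$ is $\theta$-frozen on $[n,m]$, every track satisfies $\|P_X(c_{m+1}-c_n)\|\le3\theta$.*

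(ii) *On a $\theta$-block for $X$, let $u_k\in W_k$ be unit vectors with $\sum_k\|u_{k+1}-u_k\|\le2$. Then $\operatorname{dist}(u_k,X)\le2\theta$ for some $k$.*

(iii) *On a $\theta$-block for $X$, every unit vector $a$ starts a track with $\operatorname{dist}(c_{m+1},X)\le2\theta$.*

*Proof* (i) Since $Y_k^*(c_{k+1}-c_k)=0$,

$$Y^*(c_{m+1}-c_n)=(Y-Y_m)^*c_{m+1}+\sum_{k=n+1}^m(Y_k-Y_{k-1})^*c_k+(Y_n-Y)^*c_n.$$

Each of the three terms has norm at most $\theta$.

(ii) Otherwise the vectors $w_k=u_k-Y_kY_k^*u_k\in W_k$ have norm greater than $\theta$, and $\sum_k\|w_{k+1}-w_k\|\le2+2\theta\le4$. Adding the column $w_k/\|w_k\|$ to $Y_k$ gives

$$\operatorname{var}_{r+1}[n,m]\le\theta+8/\theta\le9/\theta,$$

a contradiction.

(iii) Work in the span of $a$, $X$ and the $W_k$. The endpoints of the tracks starting at $a$ form a nonempty compact convex set $\mathcal C$. If the assertion fails, the minimum-norm point of $P_{X^\perp}\mathcal C$ yields a unit vector $v\perp X$ with $\max_{c\in\mathcal C}\langle c,v\rangle<-2\theta$.

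Put $c_n=a$ and $v_{m+1}=v$. By Lemma 2.4,

$$\begin{aligned}\max_{c\in\mathcal C}\langle c,v\rangle&=\sup_{\|c_{n+1}\|,\dots,\|c_{m+1}\|\le1}\ \inf_{v_k\in W_k}\Big(\langle c_{m+1},v\rangle-\sum_{k=n}^m\langle c_{k+1}-c_k,v_k\rangle\Big)\\&=\inf_{v_k\in W_k}\Big(\langle a,v_n\rangle+\sum_{k=n}^m\|v_{k+1}-v_k\|\Big).\end{aligned}$$

Hence there are $v_k\in W_k$, $n\le k\le m$, with

$$\sum_{k=n}^m\|v_{k+1}-v_k\|<\|v_n\|-2\theta. \tag{3.3}$$

The triangle inequality gives $\|v_k\|>\|v_k-v\|+2\theta$. So $u_k=v_k/\|v_k\|$ satisfies

$$\operatorname{dist}(u_k,X)\ge\langle u_k,v\rangle\ge\|v_k\|-\|v_k-v\|>2\theta.$$

Let $\phi_k\in[0,\pi]$ be the angle between $v_k$ and $v_{k+1}$. The complex numbers $\|v_k\|\exp(i\sum_{n\le l<k}\phi_l)$ have the same consecutive distances as the $v_k$. By (3.3), they all have positive real part. By induction, every partial sum of the $\phi_l$ is less than $\pi/2$. Thus $\sum_k\|u_{k+1}-u_k\|<2$, contrary to (ii). □

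**Lemma 3.6** *For each $\zeta\in(0,1]$ there is an integer $N(\zeta)$ with the following property. Put $\theta=\zeta^2/2000$. Suppose that $X$ is $\theta$-frozen on $[n,m]$ and that this interval contains $N(\zeta)$ disjoint $\theta$-blocks for $X$. Let $\Gamma$ be a path of length at most $2\pi$ in $\Sigma(X,\omega)$ from $\omega$ to $y$. Then some rotation sequence with $R_n=I$ satisfies*

$$\max_k\operatorname{dist}(R_k\omega,\Gamma)\le\zeta,\qquad\|R_{m+1}\omega-y\|\le\zeta,\qquad\|(R_{m+1}-I)P_X\|\le\zeta.$$

*Proof* Tracks and rotations are kept constant outside the blocks in use.

Step 1: *On two blocks, any unit vector $a$ with $\|P_X(a-\omega)\|\le3\theta$ starts a track of unit vectors that ends within $\zeta/4$ of $\omega$.*

By Lemma 3.5(iii), there is a track from $a$ to a point $c$ on the first block and, by reversal, a track from a point $c'$ to $\omega$ on the second, with $c$ and $c'$ within $2\theta$ of $X$. Lemma 3.5(i) gives $\|c-c'\|\le13\theta$. Lift both tracks with the same $w$. Then

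$$\|\hat c-\hat c'\|\le13\theta+\sqrt{26\theta}\le\zeta/4.$$

The second lifted track has the form $\tilde R_k^{-1}\hat c'$ for a rotation sequence starting at $I$. Continue the first lifted track by $\tilde R_k^{-1}\hat c$.

Step 2: *Following the path.* Put $J=\lceil8\pi/\zeta\rceil$, $K=\lceil6/\zeta^2\rceil$ and $N(\zeta)=2JK$. Choose $\omega=y^0,\dots,y^J=y$ on $\Gamma$ with consecutive distances at most $\zeta/4$.

Suppose that the current rotation $R$ satisfies $\|R\omega-y^{i-1}\|\le\zeta/4$. Then $a=R^{-1}y^i$ is within $\zeta/2$ of $\omega$. Also $\|P_X(a-\omega)\|\le3\theta$, by Lemma 3.5(i) for the track $R_k^{-1}y^i$.

On the next $2K$ blocks, take $K$ tracks starting at $a$. The $l$th one moves only on the $l$th pair of blocks, as in Step 1. Their average $c_k$ is a track. At any time, all but at most one of the $K$ tracks are within $\zeta/2$ of $\omega$, so

$$\langle c_k,\omega\rangle\ge1-\zeta^2/8-2/K.$$

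At the end, this inner product is at least $1-\zeta^2/32$.

Lift $c_k$ with a vector $w\perp\omega$. Then $\|\hat c_k-\omega\|\le\zeta$ throughout, and the final distance is at most $\zeta/4$. Continue the rotation sequence so that $R_k\hat c_k=y^i$. Since $\|R_k\omega-y^i\|=\|\omega-\hat c_k\|$, induction on $i$ proves the first two estimates.

Finally, Lemma 3.5(i) gives $\|P_X(R_{m+1}^{-1}-I)\|\le3\theta$. Taking adjoints gives the third. □

**Theorem 3.7** *Let $H$ be infinite-dimensional, let $F=I$ and $V=0$, and fix $p\in H$ with $\|p\|=5$. Consider inputs $S_n=P_{C_n}$, where the $C_n$ are closed half-spaces containing the ball of radius $1$ about $p$, and put $\Omega=\bigcap_nC_n$.*

*Let a deterministic coordinate-free method with finite memory $M$ be given. If its outputs converge weakly to $P_\Omega0$ for every periodic input of this kind, then there is a recurrent input of this kind for which they have no weak limit. In particular, no such method converges weakly to $P_\Omega0$ for all recurrent inputs.*

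*Proof* The half-spaces in question are

$$C(a)=\{y:\langle a,y-p\rangle\le1\},\qquad0<\|a\|\le1.$$

A *history* is a nonempty finite sequence $h=(a_1,\dots,a_n)$ of such vectors. Put $|h|=n$ and $C(h)=\bigcap_kC(a_k)$. Let $W_k$ be the span of $p$ and the vectors kept after step $k$, the initial vectors being used for $k=0$. It depends only on $a_1,\dots,a_k$, and $\dim W_k\le M+1$.

Let $B$ be the open ball of radius $1/4$ about $p/5$. Write each $q\in B$ as $q=p+\omega/t$, with $\|\omega\|=1$ and $t>0$. Then $1/5<t<1/3$, and

$$q\in C(a)\iff\langle a,\omega\rangle\le t.$$

For $q\in B$ we have $\langle q,p-q\rangle\ge\|q\|$. Hence the half-space $\{y:\langle q,y-q\rangle\ge0\}$, whose minimum-norm point is $q$, is one of the $C(a)$.

Step 1: *Rotating the input.* Let $\{a_n\}$ be an input with outputs $z_n$, and let $R_0=I,R_1,\dots$ be a rotation sequence for its spaces $W_n$. We claim that the input $\hat a_n=R_na_n$ has outputs $R_nz_n$.

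Suppose that after step $n$ both runs have computed the same numbers, and that their kept vectors are related by $R_n$. These vectors are then also related by $R_{n+1}$. Every $R_k$ fixes $p$, so

$$P_{C(\hat a_{n+1})}R_{n+1}=R_{n+1}P_{C(a_{n+1})}.$$

All operations of step $n+1$ therefore preserve the relation and give the same numbers. The claim follows by induction.

Step 2: *A base position.* A *position* is a pair $(h,Q)$, where $Q\subset B$ is an open ball meeting $C(h)$. Its *continuations* are the histories $h'$ that begin with $h$ and satisfy $C(h')\cap Q\ne\emptyset$. Put

$$\operatorname{var}_r(h,Q)=\sup\big\{\operatorname{var}_r[\,|h|,|h'|\,]:h'\text{ is a continuation of }(h,Q)\big\}.$$

This is $0$ for $r=1$, because $p\in W_k$, and it is $\infty$ for $r\ge M+2$. Fix the largest $r$ for which it is finite at some position. Then

$$\operatorname{var}_{r+1}(h,Q)=\infty\quad\text{for every position}. \tag{3.4}$$

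We claim that there are a position $(h_0,Q_0)$ and $\rho\in(0,1)$ such that, with $n_0=|h_0|$ and $\delta=10^{-4}\rho$,

$$\operatorname{var}_r(h_0,Q_0)\le\delta,\qquad\operatorname{dist}(\omega,W_{n_0})\ge2\rho\quad\text{whenever }p+\omega/t\in Q_0. \tag{3.5}$$

Take $(h,Q)$ with $\operatorname{var}_r(h,Q)<\infty$ and $q\in C(h)\cap Q$. Choose $\beta\in(0,1/2)$ so that $Q$ contains the closed ball of radius $2\beta$ about $q$. For an integer $J$, put $s=\beta/\sqrt J$ and $\rho=s/20$. Take $J$ so large that $J\delta>\operatorname{var}_r(h,Q)$.

Start with $h^0=h$ and $q^0=q$. Given $q^j\in C(h^j)$ with $j<J$, choose a unit vector $w_j$ orthogonal to $q^j$, to $W_{|h^j|}$, to the terms of $h^j$ and to $w_0,\dots,w_{j-1}$. Let $Q^j$ be the open ball of radius $s^2$ about $q^j+sw_j$.

Its center lies in $C(h^j)$, and its points are within $s\sqrt{j+1}+(j+1)s^2\le2\beta$ of $q$. So $(h^j,Q^j)$ is a position and $Q^j\subset Q$. The points of $Q^j$ are at distance at least $s/2$ from $W_{|h^j|}$. Since $t>1/5$, the second condition in (3.5) holds for this position.

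If the first condition fails, choose a continuation $h^{j+1}$ of $(h^j,Q^j)$ with variation greater than $\delta$, and a point $q^{j+1}\in C(h^{j+1})\cap Q^j$. This cannot happen $J$ times, for then $h^J$ would be a continuation of $(h,Q)$ with variation greater than $J\delta$. This proves (3.5).

Step 3: *Intervals on which Lemma 3.6 applies.* Let $(h,Q)$ be a position such that $h$ begins with $h_0$ and $Q\subset Q_0$. Let $\zeta\in(0,1]$, put $\theta=\zeta^2/2000$, and choose an integer $N'\ge\delta/\theta$.

Use (3.4) repeatedly, each time after repeating one old term. This gives a continuation of $(h,Q)$ with $N'N(\zeta)$ disjoint intervals beyond $|h|$ on which $\operatorname{var}_{r+1}>9/\theta$. Divide them into $N'$ consecutive groups of equal size. By (3.5) and superadditivity, one group spans an interval $[n,m]$ with $\operatorname{var}_r[n,m]\le\theta$.

Cut the history at $m$, and let $X$ be the range of the first isometry in a minimizing sequence for $\operatorname{var}_r[n,m]$. We obtain a continuation of $(h,Q)$ ending in an interval on which $X$ is $\theta$-frozen and which contains $N(\zeta)$ disjoint $\theta$-blocks for $X$.

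Step 4: *Construction of the input.* Fix $q_0=p+\omega_0/t_0\in C(h_0)\cap Q_0$. Choose $\varepsilon\in(0,\rho]$ so that $p+\omega/t\in Q_0$ whenever $\|\omega-\omega_0\|\le\varepsilon$ and $|t-t_0|\le\varepsilon$. Put

$$\zeta_j=2^{-j}\varepsilon\delta,\qquad\theta_j=\zeta_j^2/2000.$$

Let $\varphi:\mathbb N\to\mathbb N$ take every value infinitely often, with $\varphi(i)\le i$.

We extend $h_0$ in stages $j=1,2,\dots$ to a sequence $\{a_n\}$. At the same time we choose a rotation sequence with $R_n=I$ for $n\le n_0$, and put $\hat a_n=R_na_n$. Stage $j$ produces a point $q_j=p+\omega_j/t_j\in Q_0$ and a set $K_j$. Every term chosen by the end of that stage will satisfy

$$\langle a_n,\omega_j\rangle\le t_j,\qquad\langle\hat a_n,y\rangle\le t_j+\zeta_j\ \text{ for some }y\in K_j. \tag{3.6}$$

Let $R^{(j)}$ denote the last rotation chosen before stage $j$. The stage has three parts.

*(a) Extending the history.* Apply Step 3 with $\zeta_j$ and a sufficiently small ball $Q\subset Q_0$ about $q_{j-1}$. We obtain a final interval $I_j$, a subspace $X_j$, and a point $p+\omega_j/t\in Q$ lying in all $C(a_n)$ so far, with

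$$\|\omega_j-\omega_{j-1}\|\le\zeta_j,\qquad t\le t_{j-1}+\zeta_j. \tag{3.7}$$

Keep $R_n=R^{(j)}$ up to the first index of $I_j$. We claim that

$$\sum_{i<j}\|P_{X_{i+1}}-P_{X_i}\|\le5\delta,\qquad\operatorname{dist}(\omega_j,X_j)\ge\rho. \tag{3.8}$$

The present history is a continuation of $(h_0,Q_0)$. So there are isometries $Y_k:\mathbb R^r\to W_k$, from $n_0$ to the present, with total variation at most $\delta$. The projections $\Pi_k=Y_kY_k^*$ have total variation at most $2\delta$.

For $i\le j$, choose a $\theta_i$-block for $X_i$ in $I_i$. Let $k_i$ be its first index and $\delta_i$ the variation of $Y_k$ on it. Apply Lemma 3.5(ii) to $u_k=Y_k\chi$ for each unit vector $\chi\in\mathbb R^r$. With Lemma 2.5(i), this gives

$$\|P_{X_i}-\Pi_{k_i}\|\le2\theta_i+\delta_i.$$

Since $\sum_i\delta_i\le\delta$ and $\sum_i\theta_i\le\delta/4$, the first inequality in (3.8) follows. Also $\|P_{X_j}-\Pi_{n_0}\|\le4\delta$, so (3.5) gives the second.

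*(b) The set $K_j$.* Put $\hat X_j=R^{(j)}X_j$, $\hat\omega_j=R^{(j)}\omega_j$ and

$$K_j=\{y\in\Sigma(\hat X_j,\hat\omega_j):\|y-\omega_1\|\le\varepsilon_j\}.$$

Here $\varepsilon_1=\varepsilon$ and $t_1=t_0+\zeta_1$. For $j\ge2$, put

$$d_j=\frac3\rho\big(4\varepsilon\|P_{\hat X_j}-P_{\hat X_{j-1}}\|+2\zeta_{j-1}\big),\qquad\varepsilon_j=\varepsilon_{j-1}+d_j,\qquad t_j=t_{j-1}+2d_j.$$

Part (c) of each earlier stage $i$ provides a point $y_i\in K_i$ with

$$\|R^{(i+1)}\omega_i-y_i\|\le\zeta_i,\qquad\|(R^{(i+1)}-R^{(i)})P_{X_i}\|\le\zeta_i. \tag{3.9}$$

Thus $\|P_{\hat X_{i+1}}-P_{\hat X_i}\|\le\|P_{X_{i+1}}-P_{X_i}\|+2\zeta_i$. By (3.8),

$$\sum_{i=2}^jd_i\le\frac{90\varepsilon\delta}{\rho}\le\frac{\varepsilon}{100}. \tag{3.10}$$

In particular, $\varepsilon_j\le2\varepsilon$ and $q_j\in Q_0$. Since $t_j\ge t_{j-1}+\zeta_j$, (3.7) shows that $q_j$ lies in every $C(a_n)$ so far.

Let $j\ge2$. By (3.7) and (3.9), $\|\hat\omega_j-y_{j-1}\|\le2\zeta_{j-1}\le d_j$. So $\hat\omega_j\in K_j$, which is also clear for $j=1$. For $y\in K_{j-1}$, the vector $y-y_{j-1}$ is orthogonal to $\hat X_{j-1}$ and has norm at most $4\varepsilon$. Therefore

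$$\|P_{\hat X_j}(y-\hat\omega_j)\|\le4\varepsilon\|P_{\hat X_j}-P_{\hat X_{j-1}}\|+2\zeta_{j-1}.$$

By Lemma 2.5(ii) and the definition of $\varepsilon_j$,

$$\text{each point of }K_{j-1}\text{ is within }d_j\text{ of a point of }K_j. \tag{3.11}$$

The sphere containing $K_1$ has radius at least $\rho\ge\varepsilon$. So $K_1$ contains $\omega_1$ and a point $\omega_1+\varepsilon f$ with $\|f\|=1$, which we fix. By (3.10) and (3.11), every $K_j$ contains points within $\varepsilon/100$ of each of these two.

*(c) Moving to a target.* Choose $y_j\in K_j$ as follows.

- If $j\equiv1\pmod3$, take $y_j$ within $\varepsilon/100$ of $\omega_1$.
- If $j\equiv2\pmod3$, take $y_j$ within $\varepsilon/100$ of $\omega_1+\varepsilon f$.
- If $j=3i$, the term $\hat a_{\varphi(i)}$ was chosen before this stage. By (3.6) and (3.11), we can take $y_j$ with
$$\langle\hat a_{\varphi(i)},y_j\rangle\le t_{j-1}+\zeta_{j-1}+d_j\le t_j-\zeta_j.$$

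The set $K_j$ is a cap, possibly the whole, of a sphere of radius at most $1$. So it contains a path of length at most $2\pi$ from $\hat\omega_j$ to $y_j$. Apply Lemma 3.6 on $I_j$ to the image of this path under $(R^{(j)})^{-1}$, and multiply the resulting rotations on the left by $R^{(j)}$. Call the last one $R^{(j+1)}$ and use it for the remaining terms of the stage. Then (3.9) holds for stage $j$, and $R_n\omega_j$ stays within $\zeta_j$ of a point of $K_j$ throughout the stage.

If $j=3i$, append the single term $a_n=(R^{(j+1)})^{-1}\hat a_{\varphi(i)}$. Then $\hat a_n=\hat a_{\varphi(i)}$, and

$$\langle a_n,\omega_j\rangle\le\langle\hat a_{\varphi(i)},y_j\rangle+\zeta_j\le t_j.$$

Otherwise, append the half-space $\{y:\langle q_j,y-q_j\rangle\ge0\}$ and start repeating the whole history periodically. The minimum-norm point for this periodic input is $q_j$. Its outputs lie in the finite-dimensional span of the initial vectors and the terms of the history. By hypothesis, they therefore converge to $q_j$ in norm. End the stage at a later step $n$ with

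$$\|z_n-q_j\|\le\zeta_j. \tag{3.12}$$

In both cases, the first condition in (3.6) holds. The second holds for the terms of this stage, and for those of $h_0$ when $j=1$, because

$$\langle\hat a_n,R_n\omega_j\rangle=\langle a_n,\omega_j\rangle\le t_j$$

and $R_n\omega_j$ is within $\zeta_j$ of a point of $K_j$. For earlier terms it follows from (3.11). This completes the stage.

Step 5: *Conclusion.* The input $\{\hat a_n\}$ is recurrent, by the stages $j=3i$. By Step 1, its outputs are $\hat z_n=R_nz_n$.

Let $n$ be the last step of a stage $j\not\equiv0\pmod3$. From (3.9), (3.10) and (3.12),

$$\|t_1(\hat z_n-p)-y_j\|\le\frac{t_j-t_1}{t_j}+2\zeta_j\le\frac\varepsilon5.$$

So $t_1(\hat z_n-p)$ is infinitely often within $\varepsilon/4$ of $\omega_1$, and infinitely often within $\varepsilon/4$ of $\omega_1+\varepsilon f$. Hence $\langle\hat z_n,f\rangle$ does not converge. □

**Remark 3.8** For fixed $\xi$, Algorithm 3.2 with both tasks is a deterministic coordinate-free method with memory $6$. By Theorem 3.7, in infinite dimensions every $\xi$ fails for some problem. Thus the exceptional set in Theorem 3.3 cannot be removed.

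## 4 Application to the split common fixed point problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $\{U_i\}$ and $\{T_j\}$ be countable families of nonexpansive operators on $H_1$ and $H_2$, respectively. The generalized split common fixed point problem treated in [6] has the solution set

$$S=\{x\in H_1:\ U_ix=x\text{ for all }i,\ \ T_jAx=Ax\text{ for all }j\}.$$

The algorithm in [6] pairs $U_i$ with $T_i$ and uses the first $n$ pairs at step $n$. Neither the pairing nor the enumeration is needed below.

**Theorem 4.1** *Suppose that $S\neq\emptyset$ and $0<\lambda\le1/\|A\|^2$. Fix $x_1\in H_1$ and the data of Section 2 on $H_1$. For all but countably many $\xi$, and for every recurrent order of the family*

$$\{U_i\}\cup\{I-\lambda A^*(I-T_j)A\},$$

*Algorithm 3.2 with both tasks converges strongly to the point $\tilde x\in S$ satisfying*

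$$\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0,\quad\forall z\in S.$$

*Proof* Put $B_j=A^*(I-T_j)A$. Since $T_j$ is nonexpansive,

$$\langle B_jx-B_jy,x-y\rangle\ge\frac12\|(I-T_j)Ax-(I-T_j)Ay\|^2\ge\frac{\|B_jx-B_jy\|^2}{2\|A\|^2}.$$

Hence $I-\lambda B_j$ is nonexpansive. Taking $y\in S$ in the first inequality shows that $B_jx=0$ if and only if $T_jAx=Ax$. So the family has common fixed point set $S$, and Theorem 3.3 applies. □

## References

1. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
2. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
3. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
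4. Tian, M: A general iterative algorithm for nonexpansive mappings in Hilbert spaces. Nonlinear Anal. **73**, 689-694 (2010)
5. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwan. J. Math. **5**, 387-404 (2001)
6. Zhang, C, He, S: A general iterative algorithm for an infinite family of nonexpansive operators in Hilbert spaces. Fixed Point Theory Appl. **2013**, 138 (2013)
7. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350-2360 (2007)
8. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
9. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239-244 (1965)
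10. Kopecká, E, Müller, V: A product of three projections. Studia Math. **223**, 175-186 (2014)
11. Kolobov, VI, Reich, S, Zalas, R: Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. Math. Program. **194**, 1163-1183 (2022)
12. Hundal, H, Deutsch, F: Two generalizations of Dykstra's cyclic projections algorithm. Math. Program. **77**, 335-355 (1997)
13. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
14. Karp, RM, Rabin, MO: Efficient randomized pattern-matching algorithms. IBM J. Res. Dev. **31**, 249-260 (1987)
15. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
16. Malý, J, Zelený, M: A note on Buczolich's solution of the Weil gradient problem: a construction based on an infinite game. Acta Math. Hungar. **113**, 145-158 (2006)
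17. Deville, R, Matheron, É: Infinite games, Banach space geometry and the eikonal equation. Proc. Lond. Math. Soc. **95**, 49-68 (2007)
18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
19. Sion, M: On general minimax theorems. Pac. J. Math. **8**, 171-176 (1958)
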